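# The Approximation Threshold of Quadratic Problems with a Group Sparsity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a quadratic function when every group of variables is either zero or lies in a prescribed closed set, and the number of nonzero groups is bounded and possibly penalized. The groups are $N$ copies of a fixed list, the Hessian has its spectrum in $[\mu,L]$, the linear term has bounded mean square, and either $\mu>0$ or the sets are bounded. For every such model we give a variational formula for a number $\Gamma$ with two properties. A randomized polynomial method, which accesses the sets through projections, attains additive error $(\Gamma+\varepsilon)N$. Under the randomized exponential time hypothesis, no polynomial method attains $\gamma N$ for any $\gamma<\Gamma$. For binary variables of which at most a fraction $\rho\le 1/2$ are nonzero, the threshold per variable is $\frac{L-\mu}{2}\big(\rho(1-\rho)-\phi(\rho)^2\big)$, where $\phi(\rho)$ is the normal density at its $\rho$-quantile.

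## 1 Introduction

Many decision problems ask for a limited number of groups of variables to be switched on, with each chosen group confined to a set of its own. Selecting sectors for a portfolio, factors for a regression and vertices for a clique are all of this kind.

Beck and Hallak [6] formulated this model for arbitrary closed sets and showed that its proximal mapping reduces to projections and one sort. Extending [5], they ordered several necessary optimality conditions by strength, and compared them on two quadratic problems with a bound on the number of groups. Their conditions are local. They leave open how close to the optimal value an efficient method can be guaranteed to come.

In sparse convex optimization, the known answers concern particular sets. Axiotis and Sviridenko [4] match the best $s$-sparse value with $O(\kappa s)$ nonzeros, where $\kappa$ is a restricted condition number. Lin, Mirrokni and Woodruff [14] show, under a small-set expansion hypothesis, that the exponent of $\kappa$ cannot be lowered. Duality gap bounds for low-rank data appear in [3].

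In the theory of approximation algorithms, exact thresholds are known mostly in the absence of a cardinality constraint. Examples are Nesterov's factor $2/\pi$ [15], which is NP-hard to improve [8], and the results of Khot and Naor [13] and Raghavendra [20] based on unique games. A global cardinality constraint is a recognized obstacle. Raghavendra and Tan [21] developed a rounding method for it, and Ghoshal and Lee [9] obtained general lower bounds from small-set expansion, with a loss in the factor.

We determine the threshold of the model in [6] for quadratic objectives, with the bound on the number of groups enforced exactly. The sets may be nonconvex. The objective may be nonconvex too when the sets are bounded, and is strongly convex otherwise. Our results are as follows.

- Theorem 3.3 gives a method and a matching lower bound for every fixed list of groups, as the number of copies grows. The linear term has bounded mean square, and the lower bound assumes the exponential time hypothesis. The output may also be given different sets or a larger support than the optimum with which it is compared.
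- Theorem 6.2 evaluates the threshold when at most half of the groups may be active. It covers the binary problem of [6] and, under a condition on $L/\mu$, the portfolio problem of [6].
- Proposition 6.4 shows that for sparse binary problems a strictly smaller error is possible if the bound need only hold in expectation. Thus the constraint cannot be handled by converting it into a penalty.

The main tool for the lower bound is Theorem 4.1. It says that it is hard to tell whether the range of a linear map contains a vector whose entries follow a given discrete law, or only vectors whose entries follow a *single* Gaussian law. Reductions from label cover, such as [8], allow mixtures of Gaussians with different variances, and a solution can exploit a mixture by spending its budget where the variance is large. We start instead from the hardness of optimizing over product vectors [11], which was connected to fourth moments in [7], and apply the fourth moment theorem [17, 18].

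The method applies one proximal gradient step to a Gaussian sample from a semidefinite relaxation. As in [21], global correlations must be removed first. We do this by a form of eigenspace enumeration [2]. The method serves to locate the threshold, and its constants are too large for practical use.

**Paper layout.** Section 1.1 states the problem, and Section 2 collects the results that we quote. Section 3 defines the threshold and states the main theorem. The lower bound is proved in Section 4 and the method is analyzed in Section 5. Section 6 evaluates the threshold in specific models.

**Notation.** The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors, and $\|\cdot\|_{\rm op}$ is the operator norm. For random vectors, $d_W(P,P')$ is the least value of $(\mathbb E\|P-P'\|^2)^{1/2}$ over all couplings. Convergence in $d_W$ is equivalent to convergence in law together with convergence of second moments. The symbol $\tilde O$ hides polylogarithmic factors.

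### 1.1 Problem Formulation

#### 1.1.1 Groups Notation

The coordinates of $y\in\mathbb R^n$ are partitioned into $m$ groups $y_{(1)},\dots,y_{(m)}$. Given nonempty closed sets $D_i$ of the corresponding dimensions, let
$$B=\prod_{i=1}^m(D_i\cup\{0\}).$$
A vector $x\in(\mathbb R^n)^N$ consists of copies $x^1,\dots,x^N$ and has $Nm$ groups. A nonzero group is *active*, and $\|g(x)\|_0$ denotes the number of active groups. We write $\operatorname{emp}(x)$ for the random vector $x^j$ with $j$ uniform.

#### 1.1.2 Problem Formulation

Let $f(x)=\frac12x^TQx-c^Tx$. The problem is
$$\mathrm{opt}=\min\{F(x)\equiv f(x)+\lambda\|g(x)\|_0:\ x\in B^N,\ \|g(x)\|_0\le Ns\}.\tag{P}$$
The output must be feasible for a problem (P′) of the same form, with the same $f$ and the same groups, and with data $D_i',s',\lambda'$. Primes mark all objects that belong to (P′). The main case is (P′) = (P).

**Example 1.1** (binary variables)**.** Taking $D_i=\{1\}$ gives binary quadratic programming with a cardinality constraint.

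**Example 1.2** (sector portfolios)**.** Taking each $D_i$ to be a unit simplex gives the investment problem of [6].

**Example 1.3** (enlarged support)**.** Taking $D_i=D_i'=\mathbb R$, $\lambda=\lambda'=0$ and $s'>s$ gives sparse least squares with extra nonzeros allowed.

**Standing notation and assumptions**

- The sets, the integers $s,s'\in\{1,\dots,m\}$ and the rationals $\lambda,\lambda'\ge0$, $L>0$ and $\mu<L$ are fixed. Constants in $O(\cdot)$ may depend on them.
- Either $\mu>0$, or all the sets $D_i,D_i'$ are bounded.
- The input is $(N,Q,c)$ with $\mu I\preceq Q\preceq LI$.
- $\beta=L-\mu$, $M=LI-Q$ and $S=N+\|c\|^2$. In particular, $0\preceq M\preceq\beta I$.

By the second assumption there is a constant $K$ such that, for all $x\in B^N\cup(B')^N$,
$$f(x)\ge-KS,\qquad\text{and}\qquad f(x)\le0\ \Rightarrow\ \|x\|^2\le KS.\tag{1.1}$$

## 2 Mathematical Preliminaries

### 2.1 Optimization over Product Vectors

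By the *exponential time hypothesis* (ETH) we mean its randomized form: no bounded-error algorithm decides satisfiability of 3-CNF formulas with $\nu$ clauses in time $2^{o(\nu)}$ [12].

The next theorem is due to Harrow and Montanaro, building on [1]. It is the matrix form of their two-prover protocol for 3-SAT with amplified soundness; see also [7].

**Theorem 2.1** (product vectors [11])**.** *Fix $\eta>0$. From a 3-CNF formula with $\nu$ clauses one can compute, in time $2^{\tilde O(\sqrt\nu)}$, a Hermitian matrix $0\preceq H\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$ with the following property. The maximum of $\langle a\otimes b,H(a\otimes b)\rangle$ over unit vectors $a,b$ is at least $1-\eta$ if the formula is satisfiable, and at most $\eta$ otherwise.*

**Corollary 2.2** (real form)**.** *The same holds with a rational symmetric $H$ on $\mathbb R^d\otimes\mathbb R^d$ and real unit vectors. In the satisfiable case one may take $a=b$.*

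*Proof.* Let $\mathcal M$ be the space of complex matrices acting on $\mathbb C^d\otimes\mathbb C^d$. Let $H$ act on $\mathcal M\otimes\mathcal M$ by left multiplication, using the first factor $\mathbb C^d$ of the first copy and the second factor of the second copy.

For unit $X,Y\in\mathcal M$, its quadratic form at $X\otimes Y$ is $\operatorname{tr}(H(\rho_1\otimes\rho_2))$, where $\rho_1,\rho_2$ are partial traces of $XX^*,YY^*$. These are positive semidefinite with trace one, so the value is an average of values of $H$ at unit product vectors. The Hermitian choice $X=Y=(a\otimes b)(a\otimes b)^*$ gives the value at $a\otimes b$.

Write the operator in an orthonormal basis of $\mathcal M$ consisting of Hermitian matrices, and take its real part. This preserves the quadratic form on real vectors. Finally round to rationals, having started from a smaller $\eta$. □

### 2.2 Gaussian Polynomials

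Let $h_k$ be the orthonormal Hermite polynomial of degree $k$. There is a linear map $\mathcal I_k$ from symmetric $k$-tensors to polynomials such that $\mathcal I_k(v^{\otimes k})(\xi)=h_k(v^T\xi)$ for unit $v$. Under the standard Gaussian measure these maps are isometries, and their ranges decompose $L^2$ orthogonally. Every moment of a polynomial of bounded degree is bounded in terms of its $L^2$ norm, independently of the dimension. See [16] for these facts.

A *flattening* of a $k$-tensor is the matrix whose rows are indexed by its first $j$ indices and whose columns are indexed by the others, where $1\le j<k$.

**Theorem 2.3** (fourth moment theorem [17, 18]; see [16, Chapters 5 and 6])**.** *Consider a sequence of random vectors of fixed length with entries $\mathcal I_k(W)$, where the order $k\geq 1$ of each entry is fixed and the underlying dimension may vary. Suppose that the covariance matrices converge, and that the operator norms of all flattenings of the tensors $W$ tend to zero. Then the vectors converge in law to the centered Gaussian with the limiting covariance.*

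The usual hypothesis is that the contractions of $W$ tend to zero. It follows from ours, because for a flattening $W$ the contraction has norm $\|WW^T\|\le\|W\|_{\rm op}\|W\|$.

We also use the Gaussian Poincaré inequality: for $\xi\sim\mathcal N(0,\Sigma)$ and locally Lipschitz $h$,
$$\operatorname{Var}h(\xi)\le\|\Sigma\|_{\rm op}\,\mathbb E\|\nabla h(\xi)\|^2.\tag{2.1}$$

## 3 The Threshold

For $p\in\mathbb R^n$ define the score of group $i$ by
$$\zeta_i(p)=\max_{y\in D_i}\Big\{\langle p_{(i)},y\rangle-\tfrac L2\|y\|^2\Big\}-\lambda .$$
The maximum is attained at a projection of $p_{(i)}/L$ onto $D_i$. In terms of the mapping $\omega$ of [6], $\zeta_i(p)=\frac L2\omega(p/L)_i-\lambda$. For $\theta\ge0$ and a square integrable random vector $P\in\mathbb R^n$, put
$$\psi_\theta(p)=\sum_{i=1}^m(\zeta_i(p)-\theta)_+,\qquad \Psi(P)=\min_{\theta\ge0}\{s\theta+\mathbb E\psi_\theta(P)\}.$$

**Lemma 3.1** (proximal value)**.**

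*(a) $\Psi(P)$ is the maximum of $\mathbb E[\langle P,Y\rangle-\frac L2\|Y\|^2-\lambda\|g(Y)\|_0]$ over random vectors $Y\in B$, coupled with $P$, that satisfy $\mathbb E\|g(Y)\|_0\le s$.*

*(b) For $p\in(\mathbb R^n)^N$, the maximum of $\langle p,y\rangle-\frac L2\|y\|^2-\lambda\|g(y)\|_0$ over the feasible set of (P) is $N\Psi(\operatorname{emp}(p))$.*

*(c) The function $\psi_\theta$ is convex, satisfies $0\le\psi_\theta(p)\le\|p\|^2/(2L)$, and has a subgradient of norm at most $2\|p\|/L$ at $p$. Moreover,*
$$\Psi(P)\le\Psi(\tilde P)+\tfrac2L(\mathbb E\|P\|^2)^{1/2}\,d_W(P,\tilde P).\tag{3.1}$$

*Proof.* We have
$$\psi_\theta(p)=\max_{y\in B}\Big\{\langle p,y\rangle-\tfrac L2\|y\|^2-(\lambda+\theta)\|g(y)\|_0\Big\}.\tag{3.2}$$

(a) By (3.2), every admissible $Y$ has value at most $\Psi(P)$. At a minimizing $\theta$, the one-sided derivatives give $\sum_i\Pr(\zeta_i(P)>\theta)\le s$, and also $\sum_i\Pr(\zeta_i(P)\ge\theta)\ge s$ if $\theta>0$. Activate the groups with score above $\theta$. If $\theta>0$, randomize over ties so that the expected count is $s$. This $Y$ attains $\Psi(P)$.

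(b) By [6, Theorem 3.2], the maximum is the sum of the $Ns$ largest numbers $(\zeta_i(p^j))_+$. That sum equals $\min_{\theta\ge0}\{Ns\theta+\sum_j\psi_\theta(p^j)\}$.

(c) Convexity and the bounds follow from (3.2). A maximizer $y$ in (3.2) is a subgradient, and comparing it with $0$ gives $\|y\|\le2\|p\|/L$. Hence $\psi_\theta(p)\le\psi_\theta(\tilde p)+\frac2L\|p\|\|p-\tilde p\|$, which implies (3.1). □

**Definition 3.2** (tests and the threshold)**.** A *test* consists of:

- a random label $j$ taking finitely many values;
- for each label, a vector $p_j\in\mathbb R^n$ and a finitely supported centered random vector $U_j\in\mathbb R^n$;
- a number $r\ge\mathbb E\|U_j\|^2/\beta$, where the expectation includes the label.

Let $G_j\sim\mathcal N(0,\operatorname{Cov}U_j)$, and write $P,U,G$ for $p_j,U_j,G_j$ at the random label. The *threshold* is
$$\Gamma=\sup_{\text{tests}}\ \inf_{t\ge0}\ \Big\{\Psi(P+U)-\Psi'(P+tG)+\frac{t^2-1}{2}\,r\Big\}.\tag{3.3}$$

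The zero test shows that $\Gamma\in[0,\infty]$. Informally, the optimum may use an arbitrary fluctuation $U$. An efficient method has only the Gaussian with the same covariance, rescaled by one factor $t$ that is common to all groups.

**Theorem 3.3** (approximation threshold)**.** *Under the standing assumptions the following hold.*

*(a) For each fixed $\varepsilon>0$ there is a randomized method, running in time polynomial in $N$, that returns a feasible point $y$ of (P′). With probability at least $2/3$,*
$$F'(y)\le\mathrm{opt}+N\Gamma+\varepsilon(N+\|c\|^2).$$

*(b) For each $\gamma<\Gamma$ there are a constant $K_\gamma$, a rational $a$ and a reduction running in time $2^{\tilde O(\sqrt\nu)}$ with the following property. It maps a 3-CNF formula with $\nu$ clauses to a rational instance with $\|c\|^2\le K_\gamma N$ such that*
$$\text{satisfiable}\ \Rightarrow\ \mathrm{opt}\le aN,\qquad\text{unsatisfiable}\ \Rightarrow\ \mathrm{opt}'>(a+\gamma)N.$$
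*Hence, under ETH, no polynomial method finds on all these instances, with probability at least $2/3$, a feasible point $y$ of (P′) with $F'(y)\le\mathrm{opt}+\gamma N$.*

In (a) we count arithmetic operations, eigendecompositions, Gaussian samples and projections onto the sets. Convex programs are solved only to inverse polynomial tolerance. Part (b) is in the Turing model and places no computability assumption on the sets.

## 4 The Lower Bound

### 4.1 Discrete Vectors versus Gaussian Vectors

Fix $q\ge2$. Let $\mathbf e$ be uniform on the points $e_i-\mathbf 1/q\in\mathbb R^q$, $i=1,\dots,q$, and let $G_{\mathbf e}$ be the centered Gaussian with the same covariance $(I-\mathbf 1\mathbf 1^T/q)/q$. A function on a finite set is regarded as a random vector under the uniform measure.

**Theorem 4.1** (discrete or Gaussian)**.** *Fix $q\ge2$ and $\varepsilon>0$. From a 3-CNF formula with $\nu$ clauses one can compute, in time $2^{\tilde O(\sqrt\nu)}$, a finite set $\Omega$ and a rational linear map that sends a vector $w$ to a function $\mathcal Aw:\Omega\to\mathbb R^q$, such that:*

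*(a) $\mathbb E(\mathcal Aw)(\mathcal Aw)^T\preceq\|w\|^2I/q$ for all $w$;*

*(b) if the formula is satisfiable, then $d_W(\mathcal Aw,\mathbf e)\le\varepsilon$ for some $w$ with $\|w\|\le1$;*

*(c) if it is unsatisfiable, then for every $w$ there is $t\in[0,\|w\|]$ with $d_W(\mathcal Aw,tG_{\mathbf e})\le\varepsilon\|w\|$.*

*Proof.* It suffices to obtain errors $O(\varepsilon)$. We choose constants $k_0$, then $k_1$ and $\eta_0$, then $\ell$, and finally $\eta$. All depend only on $q$ and $\varepsilon$.

*Step 1: a symmetric expansion.* For $Z\sim\mathcal N(0,I_q)$ let $\mathbf e(Z)=e_{\arg\max_iZ_i}-\mathbf 1/q$. This vector has the law of $\mathbf e$. Expand its coordinates as
$$\mathbf e(Z)_i=\sum_{k\ge1}\mathcal I_k(E_{k,i})(Z).$$
The covariance of the degree $k$ part commutes with all permutation matrices and annihilates $\mathbf 1$. It therefore equals $\alpha_k\operatorname{Cov}\mathbf e$, where $\alpha_k\ge0$ and $\sum_k\alpha_k=1$. Choose $k_0$ with $\sum_{k>k_0}\alpha_k\le\varepsilon^2$. From now on, $k$ ranges over the indices $k\le k_0$ with $\alpha_k>0$.

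Let $\Xi$ be a $q\times d$ standard Gaussian matrix. For a tuple $W=(W_k)$ of symmetric $k$-tensors on $\mathbb R^d$, define
$$\Phi_W(\Xi)_i=\sum_k\alpha_k^{-1/2}\,\mathcal I_k(E_{k,i}\otimes W_k)(\Xi),$$
where $E_{k,i}\otimes W_k$ is viewed as a symmetric $k$-tensor on $\mathbb R^q\otimes\mathbb R^d$. By the isometry,
$$\mathbb E\,\Phi_W\Phi_W^T=\|W\|^2\operatorname{Cov}\mathbf e.\tag{4.1}$$
For a unit vector $v$ we have the polynomial identity $\mathcal I_k(E\otimes v^{\otimes k})(\Xi)=\mathcal I_k(E)(\Xi v)$. Indeed, it holds for $E=u^{\otimes k}$ with $\|u\|=1$, and such tensors span the symmetric ones. Thus, for $W^v=(\sqrt{\alpha_k}\,v^{\otimes k})_k$, the vector $\Phi_{W^v}(\Xi)$ is the degree $k_0$ truncation of $\mathbf e(\cdot)$ evaluated at $\Xi v$.

*Step 2: finitely many moments suffice.* We claim that there are $k_1\ge2k_0$ and $\eta_0>0$, independent of $d$, with the following property. If $\Xi$ is any random matrix whose moments of order at most $k_1$ are those of the standard Gaussian, then:

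1. $d_W(\Phi_{W^v}(\Xi),\mathbf e)\le2\varepsilon$ for every unit vector $v$;
2. $d_W(\Phi_W(\Xi),\|W\|G_{\mathbf e})\le\varepsilon$ whenever $\|W\|\le1$ and all flattenings of all the $W_k$ have operator norm at most $\eta_0$.

Otherwise there is a sequence of counterexamples with $k_1\to\infty$ and $\eta_0\to0$.

For the first assertion, all moments of $\Xi v$ converge to those of $Z$. A Gaussian is determined by its moments, so any fixed polynomial of $\Xi v$ converges in $d_W$ to the same polynomial of $Z$. The truncation of $\mathbf e(Z)$ is within $\varepsilon$ of $\mathbf e$, a contradiction.

For the second assertion, pass to a subsequence along which each $\|W_k\|$ converges, and let $t=\lim\|W\|$. A flattening of $E_{k,i}\otimes W_k$ is a Kronecker product of flattenings, so its operator norm tends to zero. With Gaussian input, Theorem 2.3 applied to all the summands gives $\Phi_W\to tG_{\mathbf e}$ in law. The moments of every order are bounded, so they converge as well. Each fixed moment is eventually the same for the given $\Xi$ as for Gaussian input. Hence $\Phi_W(\Xi)\to tG_{\mathbf e}$ in $d_W$, again a contradiction.

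Since $k_1\ge2k_0$, identity (4.1) also holds for such a matrix $\Xi$.

*Step 3: a small sample space.* The vector of the first $k_1$ Gaussian moments lies in the interior of the convex hull of the curve $(z,\dots,z^{k_1})$. Otherwise a nonzero nonnegative polynomial would have Gaussian mean zero. The moments are integers, so some law with finitely many rational atoms and rational weights has these moments. This law is the image of the uniform law on a product of prime fields.

For each factor $\mathbb F_p$ of this product, take the smallest extension field with at least $qd$ elements. Evaluate a random polynomial of degree less than $k_1$ over it at $qd$ distinct points, and apply a nonzero $\mathbb F_p$-linear functional. This gives $qd$ uniform elements of $\mathbb F_p$ that are $k_1$-wise independent. Doing so independently for all the factors yields a rational matrix $\Xi$ as in Step 2, defined on a uniform space $\Omega$ of size $d^{O(1)}$.

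*Step 4: filtering the tensors.* Take $H$ from Corollary 2.2. Let $\Pi_k$ be the projection onto symmetric $k$-tensors. Put $T_1=I$, and $T_k=\Pi_k(H\otimes I)\Pi_k$ for $k\ge2$, so that $0\preceq T_k\preceq I$. For a tuple $w=(w_k)$ of arbitrary $k$-tensors, define
$$\mathcal Aw=\Phi_W(\Xi),\qquad W_k=T_k^{\ell}w_k.$$
Then $\|W\|\le\|w\|$, and (4.1) gives (a).

Suppose that the formula is satisfiable, and let $v$ be a unit vector with $\langle v\otimes v,H(v\otimes v)\rangle\ge1-\eta$. Since $(I-T_k)^2\preceq I-T_k$, we have $\|(I-T_k)v^{\otimes k}\|\le\sqrt\eta$. Hence $\|(I-T_k^\ell)v^{\otimes k}\|\le\ell\sqrt\eta$. For $w=W^v$, Step 2 and (4.1) give
$$d_W(\mathcal Aw,\mathbf e)\le2\varepsilon+\ell\sqrt\eta .$$

Suppose that the formula is unsatisfiable, and let $\|w\|=1$. Let $X,Y$ be unit tensors of orders $j$ and $k-j$, and let $\tilde H$ be $H$ acting on positions $1$ and $j+1$. Taking partial traces as in Corollary 2.2 gives $\langle X\otimes Y,\tilde H(X\otimes Y)\rangle\le\eta$. Since $W_k$ is symmetric,
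$$\langle W_k,(I-\tilde H)W_k\rangle=\langle w_k,T_k^{2\ell}(I-T_k)w_k\rangle\le\frac1{2\ell+1}.$$
Using $\tilde H^2\preceq\tilde H$ and $(I-\tilde H)^2\preceq I-\tilde H$, we obtain
$$|\langle W_k,X\otimes Y\rangle|\le\|\tilde H(X\otimes Y)\|+\|(I-\tilde H)W_k\|\le\sqrt\eta+(2\ell+1)^{-1/2}.$$
This bounds the operator norm of every flattening. Choose $\ell$ and then $\eta$ so that the bound is at most $\eta_0$ and $\ell\sqrt\eta\le\varepsilon$. Then (b) holds, and Step 2 gives (c) with $t=\|W\|$. Homogeneity extends (c) to all $w$.

Only finitely many constants in $\mathcal A$ may be irrational, and they are independent of the formula. Replace them by close rationals, and multiply $\mathcal A$ by a rational slightly smaller than one. By the isometry this preserves (a), and moves $\mathcal Aw$ by at most $\varepsilon\|w\|$ in $L^2$. Given $H$, the construction takes time $d^{O(1)}$. □

### 4.2 The Reduction

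*Proof of Theorem 3.3(b).* Choose $\delta>0$ and a test $(P,U,r_0)$ for which the infimum in (3.3) exceeds $\gamma+5\delta$. With $v_0=r_0/2-\Psi(P+U)$, this gives
$$\tfrac12r_0t^2-\Psi'(P+tG)>v_0+\gamma+5\delta\qquad\text{for all }t\ge0.\tag{4.2}$$
Fix rationals $r\in(r_0+\delta,r_0+2\delta)$ and $a\in[v_0+2\delta,v_0+3\delta]$. Let $\varepsilon>0$ be small. The constants below may depend on the test, but not on $\varepsilon$.

Approximate the atoms and probabilities of the test by rationals, recenter, and repeat atoms and labels to make them equally likely. We obtain equally likely labels $j=1,\dots,J$, rational vectors $\tilde p_j$, and rational $n\times q$ matrices $R_j$ with $R_j\mathbf 1=0$. Put $\tilde U_j=R_j\mathbf e$ and $\tilde G_j=R_jG_{\mathbf e}$. The approximation can be chosen so that $(\tilde P,\tilde U)$ and $(\tilde P,\tilde G)$ are within $\varepsilon$ of $(P,U)$ and $(P,G)$ in $d_W$, and so that $\mathbb E\|\tilde U\|^2\le\beta r$.

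Apply Theorem 4.1 with accuracy $\varepsilon/(1+\max_j\|R_j\|)$. Index the $N=J|\Omega|$ copies by pairs $(j,o)$ with $o\in\Omega$, and set
$$c^{(j,o)}=\tilde p_j,\qquad(Aw)^{(j,o)}=R_j\,(\mathcal Aw)(o),\qquad Q=LI-\frac{AA^T}{Nr}.$$
Theorem 4.1(a) gives $\|Aw\|^2\le N\,\mathbb E\|\tilde U\|^2\|w\|^2\le N\beta r\|w\|^2$. Therefore $\mu I\preceq Q\preceq LI$. Also $\|c\|^2=O(N)$. Since
$$f(x)=\min_w\Big\{\tfrac L2\|x\|^2-\langle c+Aw,x\rangle+\tfrac{Nr}2\|w\|^2\Big\},$$
Lemma 3.1(b) yields
$$\frac{\mathrm{opt}}N=\min_w\Big\{\tfrac r2\|w\|^2-\Psi(\operatorname{emp}(c+Aw))\Big\},\tag{4.3}$$
and the same identity holds with primes.

If the formula is satisfiable, some $w$ with $\|w\|\le1$ has $d_W(\operatorname{emp}(c+Aw),P+U)=O(\varepsilon)$. By (3.1) and (4.3), for small $\varepsilon$,
$$\mathrm{opt}/N\le v_0+\delta+O(\varepsilon)\le a.$$

If it is unsatisfiable, then for each $w$ there is $t\le\|w\|$ with $d_W(\operatorname{emp}(c+Aw),P+tG)=O(\varepsilon)(1+\|w\|)$. By (3.1), for small $\varepsilon$,
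$$
\begin{aligned}
\tfrac r2\|w\|^2-\Psi'(\operatorname{emp}(c+Aw))&\ge\tfrac{r_0}2t^2+\tfrac\delta2\|w\|^2-\Psi'(P+tG)-O(\varepsilon)(1+\|w\|^2)\\
&\ge\tfrac{r_0}2t^2-\Psi'(P+tG)-\delta .
\end{aligned}
$$
Now (4.2) and (4.3) give $\mathrm{opt}'/N\ge v_0+\gamma+4\delta>a+\gamma$.

Given a polynomial method with error $\gamma N$, comparing $F'(y)$ with $(a+\gamma)N$ would decide satisfiability in time $2^{\tilde O(\sqrt\nu)}$. □

## 5 The Method

Throughout this section $\varepsilon$ is small, $\delta=\varepsilon^8$ and $\tau=\delta\sqrt{S/N}$. We prove Theorem 3.3(a) with error $N\Gamma+O(\varepsilon S)$, which suffices after rescaling $\varepsilon$. We may assume that $\Gamma<\infty$.

### 5.1 The Relaxation

For each $i$, take a grid of spacing $\tau$ that covers the ball of radius $\sqrt{KS}$, project each grid point onto $D_i$, and add $0$. The product of these finite sets is a set $\hat B\subseteq B$ of size polynomial in $N$.

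By (1.1), an optimal solution of (P) can be moved to a point $\hat x\in\hat B^N$ at distance at most $\delta\sqrt{nS}$, without activating any new group. Thus $\hat x$ is feasible and
$$F(\hat x)\le\mathrm{opt}+O(\delta S)\le\mathrm{opt}+\varepsilon S/2.$$

Let $K_1=2K+3n$. The variables of the relaxation are the laws of random vectors $Y_1,\dots,Y_N\in\hat B$ and a symmetric matrix $X$, whose diagonal blocks of size $n$ are denoted by $X_{jj}$. Write $x=(\mathbb EY_j)_j$ and $\Sigma=X-xx^T$. Let $\mathcal K(V)$ be the compact convex set defined by
$$X\succeq xx^T,\quad X_{jj}\preceq\mathbb EY_jY_j^T+\tau^2I,\quad\operatorname{tr}X\le K_1S,\quad\sum_j\mathbb E\|g(Y_j)\|_0\le Ns,$$
$$\sum_j\mathbb E\Big[\tfrac L2\|Y_j\|^2+\lambda\|g(Y_j)\|_0\Big]-c^Tx-\tfrac12\operatorname{tr}(MX)\le V.\tag{5.1}$$

Call $V$ *correct* if $\mathrm{opt}+\varepsilon S\le V\le\mathrm{opt}+2\varepsilon S$. In that case $\mathcal K(V)$ contains the point $Y_j=\hat x^j$, $X=\hat x\hat x^T$. It also contains a point at which every inequality has inverse polynomial relative slack. To obtain one, mix in a little of the zero solution, then much less of the uniform laws, and add $\tau^2I/2$ to $X$. Convex quadratic functions can therefore be minimized over $\mathcal K(V)$ in polynomial time, to inverse polynomial relative tolerance [10].

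For a center $a\in\mathbb R^{nN}$ define
$$Z(a)=X-xa^T-ax^T+aa^T=\Sigma+(x-a)(x-a)^T .$$
This matrix is affine in the variables, and $Z(a)\succeq\Sigma$. Put $\Delta=\lceil36K_1^2/\delta^2\rceil$ and $h=\delta\sqrt{S/(36K_1)}$.

> **Algorithm 1: decorrelated proximal rounding**
>
> **Input:** $Q$, $c$, $\varepsilon$.
>
> For every multiple $V$ of $\varepsilon S$ in $[-KS,2\varepsilon S]$:
>
> 1. Build a tree of centers of depth $\Delta$, with root $a=0$. At a node $a$, approximately minimize $\|Z(a)\|^2$ over $\mathcal K(V)$. The children of $a$ are $a\pm he$, where $e$ runs over the $\Delta$ leading unit eigenvectors of the computed $Z(a)$. Discard $V$ if the solver fails.
> 2. For every node and every multiple $t$ of $\varepsilon^2$ in $[0,1/\varepsilon]$, repeat $O(1/\varepsilon)$ times: draw $\xi\sim\mathcal N(0,\Sigma)$, put $z=x+t\xi$, and compute
> $$y\in\operatorname{argmin}\Big\{\lambda'\|g(y)\|_0+\tfrac L2\big\|y-z+\tfrac1L\nabla f(z)\big\|^2:\ y\text{ feasible for (P′)}\Big\}.$$
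>
> **Return** the point with the least value of $F'$ among $0$ and all the computed $y$.

The minimization in step 2 is the group-sparse proximal mapping of [6], so every $y$ satisfies the bound on the number of groups. The number of convex programs is independent of $N$.

### 5.2 Removing Global Correlations

**Lemma 5.1** (small covariance)**.** *If $V$ is correct, then $\|\Sigma\|_{\rm op}\le\delta S$ at some node.*

*Proof.* Consider a node $a$ at which $u=\hat x-a$ satisfies $\|u\|^2\le K_1S$, as it does at the root. Let $Z$ be the computed matrix. If $\|Z\|\le\delta S$ we are done, so suppose that $\|Z\|>\delta S$.

The matrix $uu^T$ is a feasible value of $Z(a)$. The exact minimum-norm value $Z^*$ therefore satisfies $u^TZ^*u\ge\|Z^*\|^2$. By strong convexity $Z$ is close to $Z^*$, so for a small enough tolerance
$$u^TZu\ge\delta^2S^2/2 .$$
Since $\|a\|\le2\sqrt{K_1S}$, we have $\operatorname{tr}Z\le9K_1S$. Hence all eigenvalues beyond the first $\Delta$ are at most $\delta^2S/(4K_1)$, and together they contribute at most $\delta^2S^2/4$ to $u^TZu$. Some leading eigenvector $e$ must then satisfy
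$$\langle e,u\rangle^2\ge\frac{\delta^2S^2/4}{9K_1S}=h^2.$$
One of the children $a\pm he$ has squared distance at most $\|u\|^2-h^2$ from $\hat x$. Since $\Delta h^2\ge K_1S$, such a decrease cannot occur $\Delta+1$ times in succession. □

### 5.3 Rounding

Fix a correct $V$ and a node given by Lemma 5.1. Let $p=c+Mx$ and $r=\operatorname{tr}(M\Sigma)$. Both $\|p\|^2$ and $r$ are $O(S)$. For a uniform label $j\in\{1,\dots,N\}$ let $P=p^j$ and $G=(M\xi)^j$, and define
$$b(t)=\tfrac12x^TMx+\tfrac12t^2r-N\Psi'(P+tG).$$

**Lemma 5.2** (a good scale)**.** *Some grid point $t=O(\varepsilon^{-1/2})$ satisfies $b(t)\le\mathrm{opt}+N\Gamma+O(\varepsilon S)$.*

*Proof.* We turn the relaxation into a test. Let $\tilde Y_j=Y_j-x^j+\tau\chi_j$, where $\chi_j$ is an independent vector of random signs. Then $\operatorname{Cov}\tilde Y_j\succeq\Sigma_{jj}$.

Take the covariance matrix of $(\xi^j,(M\xi)^j)$ and replace its first diagonal block by $\operatorname{Cov}\tilde Y_j$. The result is still positive semidefinite. It is therefore the covariance of $(\tilde Y_j,U_j)$ for some finitely supported centered $U_j$: take a linear function of $\tilde Y_j$, and add a linear image of fresh signs to realize the Schur complement. In particular, $(M\xi)^j$ is the Gaussian associated with $U_j$. Moreover,
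$$\sum_j\mathbb E\|U_j\|^2=\operatorname{tr}(M^2\Sigma)\le\beta r,\qquad\sum_j\mathbb E\langle U_j,Y_j\rangle\ge r-\tau\sqrt{nN\beta r}=r-O(\delta S).$$
Lemma 3.1(a) and (5.1) now give
$$N\Psi(P+U)\ge-V+\tfrac12x^TMx+\tfrac12r-O(\delta S).$$
Applying (3.3) to the test $(P,U,(r+\varepsilon S)/N)$, we obtain
$$\inf_{t\ge0}\big\{b(t)+\tfrac12\varepsilon St^2\big\}\le V+N\Gamma+O(\varepsilon S).\tag{5.2}$$

It remains to bound $t$. Since $M\succeq0$, all $y$ and $z$ satisfy
$$f(y)\le\tfrac L2\|y\|^2-\langle c+Mz,y\rangle+\tfrac12z^TMz.\tag{5.3}$$
By (1.1), (3.2) and (5.3), $\sum_j\psi_0'((c+Mz)^j)\le\frac12z^TMz+KS$. Taking expectations at $z=x+t\xi$ shows that $b(t)\ge-KS$. Also $b(0)\le\frac12x^TMx=O(S)$. The infimum in (5.2) is therefore attained at some $t=O(\varepsilon^{-1/2})$. On this range $b$ is $O(\varepsilon^{-1/2}S)$-Lipschitz by (3.1), so a nearest grid point has the required property. □

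The next lemma passes from a bound on the expected number of groups to a bound on the actual number. It is the step that needs the small covariance.

**Lemma 5.3** (enforcing the bound)**.** *For $t=O(\varepsilon^{-1/2})$, the point $y$ of step 2 satisfies $\mathbb EF'(y)\le b(t)+O(\varepsilon S)$.*

*Proof.* Note that $Lz-\nabla f(z)=c+Mz=p+tM\xi$. By (5.3) and Lemma 3.1(b),
$$F'(y)\le\tfrac12z^TMz-\min_{\theta\ge0}H_\theta,\qquad H_\theta=Ns'\theta+\sum_j\psi'_\theta\big((p+tM\xi)^j\big).\tag{5.4}$$
Let $\Lambda=N\Psi'(P+tG)=\min_\theta\mathbb EH_\theta$. By Lemma 3.1(c), $\Lambda=O(S/\varepsilon)$. The same lemma and (2.1) give, for each $\theta$,
$$\operatorname{Var}H_\theta\le\delta S\cdot t^2\beta^2\cdot\frac4{L^2}\,\mathbb E\|p+tM\xi\|^2=O(\varepsilon^6S^2).$$
For $\theta\ge\Lambda/(Ns')$ we always have $H_\theta\ge\Lambda$. Cover the remaining interval by $O(\varepsilon^{-2})$ points with spacing $\varepsilon S/(Nm)$. Since $H_\theta$ is $Nm$-Lipschitz in $\theta$,
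$$\mathbb E\min_{\theta\ge0}H_\theta\ge\Lambda-\varepsilon S-\sum_{\theta\text{ in the cover}}\mathbb E|H_\theta-\mathbb EH_\theta|\ge\Lambda-O(\varepsilon S).$$
Finally $\mathbb Ez^TMz=x^TMx+t^2r$, so taking expectations in (5.4) proves the lemma. □

*Proof of Theorem 3.3(a).* Since $-KS\le\mathrm{opt}\le0$, the algorithm tries a correct $V$. By Lemmas 5.1–5.3, at some node and some $t$ we have $\mathbb EF'(y)\le T$, where $T=\mathrm{opt}+N\Gamma+O(\varepsilon S)$.

If $T\ge0$, the point $0$ is good enough. Otherwise apply Markov's inequality to the nonnegative variable $F'(y)+KS$. Each sample satisfies $F'(y)\le T+\varepsilon S$ with probability at least $\varepsilon/(K+\varepsilon)$, so $O(1/\varepsilon)$ samples suffice. □

## 6 Illustrations

### 6.1 Binary Decision Variables and Investment Problems

For $x\in[0,1]$ let $\sigma(x)=\sqrt{x(1-x)}$, and let $\phi(x)$ be the standard normal density at its $x$-quantile. Equivalently, $\phi(x)$ is the largest value of $\mathbb E[Z\mathbf 1_E]$ over events $E$ of probability $x$, where $Z$ is standard normal. Put $t_0=\sqrt{2/\pi}$.

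**Lemma 6.1.** *We have $\phi\le t_0\sigma$. For $0\le t\le t_0$, the function $(\sigma-t\phi)^2$ is concave on $[0,1]$.*

*Proof.* By symmetry it suffices to consider $0<x\le1/2$. Define $z\ge0$ by $\Pr(Z>z)=x$, and put $u=1-2x$ and $w=2\sigma=\sqrt{1-u^2}$. Then $2\phi=t_0e^{-z^2/2}$, and
$$e^{-z^2}\le w^2\le e^{-z^2/2},\qquad u\le t_0z,\qquad\phi\le x(z+t_0).$$
The first bounds compare the Gaussian measure $u^2$ of the square $[-z,z]^2$ with that of its inscribed and circumscribed discs. The second bounds the density by its maximum. The third holds because $\mathbb E[Z-z\mid Z>z]$ decreases in $z$. The lower bound on $w$ gives $\phi\le t_0\sigma$.

Since $\sigma'=u/w$, $\sigma''=-2/w^3$, $\phi'=z$ and $\phi''=-1/\phi$, concavity amounts to
$$(u-tzw)^2\le\Big(1-\frac{2t\phi}w\Big)\Big(1-\frac{tw^3}{2\phi}\Big).$$
We show that $u-tzw$ is nonnegative and is at most each factor on the right. These three inequalities are affine in $t$ and hold at $t=0$, so let $t=t_0$.

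First, $t_0w^3/(2\phi)=w^3e^{z^2/2}\le w\le1$. Hence $\frac d{dz}(u/w)=2\phi/w^3\ge t_0$, and so $u\ge t_0zw$. Next,
$$1-u+t_0zw\ge1-u+uw\ge w\ge t_0w^3/(2\phi).$$
Finally, using $w+t_0zu\ge w^2+u^2=1$,
$$w(1-u+t_0zw)=2x(w+t_0zu+t_0z)\ge2x(1+t_0z)\ge2t_0\phi.\qquad\square$$

**Theorem 6.2** (closed form)**.** *Suppose that (P′) = (P), that $\rho=s/m\le1/2$, and that all the $D_i$ equal one compact convex set $D$ with $R=\max_{y\in D}\|y\|>0$. Let $t_\rho=\phi(\rho)/\sigma(\rho)$. Then*
$$\frac\Gamma m\ \ge\ \frac{\beta R^2}2\Big(\rho(1-\rho)-\phi(\rho)^2\Big),\tag{6.1}$$
*with equality if $D$ is a singleton or if $t_\rho^2\le\mu/L$. Whenever $\mu\ge0$, we also have $\Gamma/m\le\beta R^2\rho(1-\rho)/2$.*

*Proof.* *Lower bound.* Take $y_0\in D$ of norm $R$, a large number $\Lambda$, and a Bernoulli variable $A$ of mean $\rho$. Write $\sigma=\sigma(\rho)$ and $v=(\Lambda-L/2)R^2-\lambda\ge0$. Consider the test with one label given by
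$$P_{(i)}=\Lambda y_0,\qquad U_{(i)}=\beta(A-\rho)y_0,\qquad r=m\beta\sigma^2R^2.$$
The choice $Y_{(i)}=Ay_0$ gives $\Psi(P+U)\ge m(\rho v+\beta\sigma^2R^2)$.

For $y\in D$ and any real $a$,
$$\langle ay_0,y\rangle-\tfrac L2\|y\|^2\le(a-\tfrac L2)R^2+2R^2(L-a)_+.$$
We use this with $a=\Lambda+t\beta\sigma Z$, for which $(L-a)_+\le(t\beta\sigma Z)^2/(4(\Lambda-L))$. A uniformly chosen group of an admissible $Y$ is active with probability at most $\rho\le1/2$. Hence Lemma 3.1(a) gives
$$\Psi(P+tG)\le m\Big(\rho v+t\beta\sigma R^2\phi(\rho)+\frac{t^2\beta^2\sigma^2R^2}{2(\Lambda-L)}\Big).$$
Substitute both estimates in (3.3), minimize over $t$, and let $\Lambda\to\infty$. This gives (6.1).

*Upper bound.* Fix a test, a vector $Y$ attaining $\Psi(P+U)$, and $t\in[0,t_0]$. Condition on the label, consider one group, and drop both indices. Let $A$ indicate that $Y\ne0$, let $x=\mathbb EA$, and let $\bar y=\mathbb E[Y\mid A=1]\in D$. If $x=0$, let $\bar y$ be any point of $D$. Decompose
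$$Y=A\bar y+Y_\perp,\qquad U=u\,\frac{A-x}{\sigma(x)}+U_\perp,$$
where $u$ is a deterministic vector, and $Y_\perp,U_\perp$ are centered and uncorrelated with $A$. If $\sigma(x)=0$, set $u=0$ and omit that term.

We can write $G=uZ+G_\perp$ with $G_\perp$ independent of $Z$. Let $Y'=\bar y$ when $Z$ is in its upper tail of probability $x$, and $Y'=0$ otherwise. Then $Y'$ has the same mean as $Y$, is active with probability at most $x$, and satisfies $\mathbb E\langle G,Y'\rangle=\phi(x)\langle u,\bar y\rangle$.

Use these vectors $Y'$ to bound $\Psi(P+tG)$ from below, and use the lower bound on $r$ in Definition 3.2. The group then contributes to the expression in (3.3) at most
$$(\sigma(x)-t\phi(x))\langle u,\bar y\rangle-\frac{1-t^2}{2\beta}\|u\|^2+\mathbb E\Big[\langle U_\perp,Y_\perp\rangle-\frac L2\|Y_\perp\|^2-\frac{1-t^2}{2\beta}\|U_\perp\|^2\Big].$$
The expectation is nonpositive if $D$ is a singleton, since then $Y_\perp=0$. It is also nonpositive if $L(1-t^2)\ge\beta$, that is, if $t^2\le\mu/L$. The first two terms add up to at most $\beta R^2(\sigma(x)-t\phi(x))^2/(2(1-t^2))$.

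The average of $x$ over labels and groups is at most $\rho$. The function $(\sigma-t\phi)^2$ is concave and symmetric, hence nondecreasing on $[0,1/2]$. In either of the two cases above, it follows that
$$\frac\Gamma m\le\frac{\beta R^2}2\cdot\frac{(\sigma(\rho)-t\phi(\rho))^2}{1-t^2}.$$
The choices $t=t_\rho\le t_0$ and $t=0$ give the two assertions. □

For Example 1.1 the threshold per variable is thus $\frac\beta2(\rho(1-\rho)-\phi(\rho)^2)$, for convex and nonconvex objectives alike. At $\rho=1/2$ it equals $\frac\beta8(1-\frac2\pi)$, in which the constant of [8, 15] reappears.

In Example 1.2 with sectors of equal size we have $R=1$, and the same formula holds whenever $t_\rho^2\le\mu/L$. For a given $\mu>0$, this covers all sufficiently small $\rho$.

**Remark 6.3** (coordinate-wise optimal points)**.** The strongest condition of [6] is coordinate-wise optimality: no addition, deletion or swap of a group improves the value. This condition does not guarantee the threshold. In Example 1.1 with $\lambda=0$, let $x_0,x_1$ be binary vectors with disjoint supports of size $k=Ns$. Put $d(x)=(x_1-x_0)^T(x-x_0)$ and, up to an additive constant,
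$$f(x)=\tfrac L2(\|x\|^2-\mathbf 1^Tx)-\frac\beta{4k}\,d(x)(d(x)-2).$$
The spectrum of the Hessian lies in $[\mu,L]$. Every neighbor of $x_0$ has $d\in\{1,2\}$, so $x_0$ is coordinate-wise optimal. However, $f(x_0)-f(x_1)=\beta(k-1)$. For large $N$ this exceeds $2N\Gamma$, and at $\rho=1/2$ it is about $11N\Gamma$.

### 6.2 A Bound That Holds on Average

**Proposition 6.4** (averaging is strictly easier)**.** *There is an absolute constant $c_0>0$ with the following property. In Example 1.1 with $\bar n=Nm$ variables and $\rho=s/m\le1/2$, a polynomial method produces a random binary vector $y$ with $\mathbb E\mathbf 1^Ty\le\rho\bar n$ and*
$$\mathbb EF(y)\le\mathrm{opt}+\frac\beta2\,\rho\bar n\Big(1-\frac{c_0}{\log^2(2/\rho)}\Big).$$

*Proof.* Minimize $\sum_i(\frac L2+\lambda-c_i)x_i-\frac12\operatorname{tr}(MX)$ subject to $X\succeq xx^T$, $X_{ii}=x_i$ and $\mathbf 1^Tx\le\rho\bar n$. The optimal value is at most $\mathrm{opt}$, and the solver's tolerance can be absorbed in $c_0$.

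Define $\Sigma$, $\xi$ and $r$ as in Section 5. Let $\sigma_i=\sigma(x_i)$ and $v=\sum_i\sigma_i^2\le\rho\bar n$. Put $a_i=\mathbb E[(M\xi)_i\xi_i]/\sigma_i$, with $a_i=0$ if $\sigma_i=0$. Then $\sum_ia_i\sigma_i=r$ and $\sum_ia_i^2\le\beta r$. Every random binary $y$ with mean $x$ satisfies
$$\mathbb EF(y)-\mathrm{opt}\le\tfrac12r-\tfrac12\mathbb E(y-x)^TM(y-x).\tag{6.2}$$
Since $r\le\beta v$, independent rounding suffices if $v\le0.9\rho\bar n$.

Suppose that $v>0.9\rho\bar n$. The indices with $x_i<\rho/4$ or $x_i>1/2$ contribute at most $0.75\rho\bar n$ to $v$. Hence, for some $\pi\in\{1,\frac12,\frac14,\dots\}$, the set $J=\{i:\pi/4\le x_i\le\pi/2\}$ contributes an amount
$$v_J\ge0.15\rho\bar n/\lceil\log_2(2/\rho)\rceil.$$
Round the coordinates outside $J$ independently. Toss one independent coin $A\in\{0,1\}$ of mean $\pi$. For $i\in J$, set $y_i=1$ exactly when $A=1$ and $\xi_i$ is in its upper tail of probability $x_i/\pi$. Then $\mathbb Ey=x$.

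Let $b_i=\sqrt\pi\,\phi(x_i/\pi)$ for $i\in J$ and $b_i=0$ otherwise. On $J$ we have $0.4\sigma_i\le b_i\le1.2\sigma_i$. Put $\vartheta=0.1v_J/v$ and $z=\vartheta A\xi/\sqrt\pi$. Inserting $(y-x)^TM(y-x)\ge2z^TM(y-x)-z^TMz$ in (6.2) gives
$$
\begin{aligned}
\mathbb EF(y)-\mathrm{opt}&\le\sum_ia_i(\sigma_i-\vartheta b_i)-\frac{1-\vartheta^2}2\,r\ \le\ \frac\beta2\cdot\frac{\sum_i(\sigma_i-\vartheta b_i)^2}{1-\vartheta^2}\\
&\le\frac\beta2\big(v-0.4\vartheta v_J+2\vartheta^2v\big)=\frac\beta2\Big(v-0.02\,\frac{v_J^2}v\Big).
\end{aligned}
$$
The bounds on $v$ and $v_J$ complete the proof. □

The threshold (6.1) for this model is $\frac\beta2\rho\,(1-O(\rho\log(1/\rho)))$ per variable. For small $\rho$ it is strictly larger than the error in Proposition 6.4. A lower bound proved by putting a linear price on active groups would also apply to methods that meet the bound on average. Under ETH, such an argument therefore cannot reach $\Gamma$.

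### 6.3 Enlarged Supports

Formula (3.3) also describes how far the feasible set must be enlarged for the error to vanish. Consider Example 1.3, with $\kappa=L/\mu$, $\rho=s/m$ and $\rho'=s'/m$.

If $s'\ge\kappa s$, then $\Gamma=0$. To see this, take $t=0$ and a vector $Y$ attaining $\Psi(P+U)$. For one label and one coordinate, let $x=\mathbb EY$ and $z=\Pr(Y\ne0)$; coordinates with $z=0$ may be ignored. We have $\operatorname{Var}Y\ge x^2(1/z-1)$ and $\mathbb EUY-\mathbb EU^2/(2\beta)\le\frac\beta2\operatorname{Var}Y$. The coordinate therefore contributes at most
$$px-\tfrac L2x^2-\tfrac\mu2x^2(1/z-1)$$
to $\Psi(P+U)-r/2$. Now use randomized rounding, in the spirit of [19]. The variable that equals $x/z'$ with probability $z'=\min\{1,\kappa z\}$, and $0$ otherwise, contributes at least this much to $\Psi'(P)$.

Conversely, in each coordinate take $P=1$, $Y=A/(\mu+\beta\rho)$ with $A$ Bernoulli of mean $\rho$, and $U=\beta(Y-\mathbb EY)$. Let $r$ be as small as allowed. Then
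$$\Psi(P+U)-\frac r2\ge\frac{m\rho}{2(\mu+\beta\rho)}.$$
Let $\chi$ be the largest value of $\mathbb E[Z^2\mathbf 1_E]$ over events of probability $\rho'$, and let $u$ be the standard deviation of a coordinate of $tG$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\frac1m\Big(\Psi'(P+tG)-\frac{t^2r}2\Big)\le\frac{(\sqrt{\rho'}+u\sqrt\chi)^2}{2L}-\frac{u^2}{2\beta}\le\frac{\rho'}{2(L-\beta\chi)}.$$
Hence $\Gamma>0$ whenever $s'/s<(L-\beta\chi)/(\mu+\beta\rho)$. The right-hand side tends to $\kappa$ as $\rho'\to0$. The linear dependence on the condition number studied in [4, 14] thus appears as the low-density limit of (3.3).

## References

[1] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor. The power of unentanglement. *Theory of Computing*, 5:1–42, 2009.

[2] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

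[3] A. Askari, A. d'Aspremont, and L. El Ghaoui. Approximation bounds for sparse programs. arXiv:2102.06742, 2021.

[4] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22, 2021.

[5] A. Beck and Y.C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization*, 23(3):1480–1509, 2013.

[6] A. Beck and N. Hallak. Optimization problems involving group sparsity terms. *Mathematical Programming*, 178:39–67, 2019. Numbering follows the manuscript of May 18, 2017.

[7] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

[8] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

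[9] S. Ghoshal and E. Lee. On lifting integrality gaps to SSEH hardness for globally constrained CSPs. In *FOCS*, 2023.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] A.W. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM*, 60(1), 2013.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[13] S. Khot and A. Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. arXiv:0906.4816, 2009.

[14] H. Lin, V. Mirrokni, and D.P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[15] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

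[16] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[17] D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability*, 33(1):177–193, 2005.

[18] G. Peccati and C.A. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. In *Séminaire de Probabilités XXXVIII*, pages 247–262. Springer, 2005.

[19] M. Pilanci, M.J. Wainwright, and L. El Ghaoui. Sparse learning via Boolean relaxations. *Mathematical Programming*, 151:63–87, 2015.

[20] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[21] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.
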